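\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\KC}{K_{\mathbb C}}
\newcommand{\KH}{K_{\mathbb H}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Classification of minimal strictly-complete measurements\\ for bounded-rank quantum-state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measurement is rank-$r$ strictly-complete if it singles out almost every quantum state of rank $r$ among all states. In dimension $d$ this takes at least $r(2d-r)+1$ outcomes, a number that Baldwin, Deutsch and Kalev attained by probing $r$ rows of the density matrix. We ask which other measurements attain it, and we find all of them. When $d-r$ is odd or equal to two, the row-probing measurement is the only one, up to an invertible filter and a linear recombination of the outcomes. When $d-r$ is even and at least four there is exactly one more. It is built from quaternion multiplication and first appears for pure states in dimension five. It follows that every minimal measurement fails on a complex hypersurface of supports, that its mean-square amplification of noise is infinite, and that its elements cannot all have rank one. We also obtain all Hermitian linear matrix inequalities of smallest size for an odd-dimensional ball.
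\end{abstract}

\maketitle

\section{Introduction}

Quantum-state tomography (QST) needs $d^2$ measurement outcomes to determine an arbitrary state in dimension $d$. Far fewer suffice for a state of low rank. A rank-$r$ complete measurement (POVM) separates a state of rank $r$ from the other states of rank at most $r$~\cite{Heinosaari}. A rank-$r$ strictly-complete POVM separates it from every other state, so that convex optimization can recover it~\cite{Chen,Carmeli,BDK}. As in Refs.~\cite{Flammia,BDK}, we allow both properties to fail on a set of states of measure zero.

The smallest rank-1 complete POVMs have been studied for two decades. Flammia {\em et al.}~\cite{Flammia} built one with $2d$ elements, and Finkelstein~\cite{Finkelstein} built one whose $2d$ elements all have rank one. A generic choice of $2d$ rank-one elements works too~\cite{Huang}, and Xu~\cite{Xu} recently gave a complete proof that $2d$ is the minimum. Minimal rank-1 complete POVMs are thus abundant. Baldwin, Deutsch and Kalev~\cite{BDK} showed that the POVM of Ref.~\cite{Flammia} is even strictly-complete. They extended it to a rank-$r$ strictly-complete POVM with $r(2d-r)+1$ elements, which reads off the first $r$ rows of the density matrix. A short argument, given below, shows that this number cannot be lowered. Is their construction one among many, or does positivity force it? To our knowledge this question has not been considered.

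We make two contributions. (i) We construct a second strictly-complete POVM with $r(2d-r)+1$ elements whenever $d-r$ is even and at least four. It records sums of matrix elements arranged as a product of quaternions. (ii) We prove that there are no others, for any $d$ and $r$, up to the evident equivalence.

The proof turns a minimal POVM for pure states into a quadratic map from complex projective space onto a sphere. Quadratic maps between spheres have a classical theory~\cite{Wood,Yiu,Timorin}, from which we take the facts that their fibers are linear and that a pair of fibers gives a norm-preserving bilinear map. Our main step is to show that here two fibers span the whole Hilbert space. The problem is also related to linear matrix inequalities for the ball. Kummer~\cite{Kummer} bounded their size, and Li and Shu~\cite{LiShu} recently found the minimum for real symmetric matrices. For Hermitian matrices and odd-dimensional balls we determine all the minimizers.

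In Sec.~\ref{sec:min} we characterize minimal POVMs by their kernels. Section~\ref{sec:build} presents the two constructions and states the classification, which is proved in Sec.~\ref{sec:class}. Section~\ref{sec:cons} draws its consequences and Sec.~\ref{sec:sum} concludes. Three supporting proofs are placed in the appendices.

\section{Minimal measurements in bounded-rank QST}\label{sec:min}

Let ${\cal E}=\{E_\mu\}$ be a POVM on $\C^d$, and write ${\cal M}[X]=(\tr\,E_\mu X)_\mu$. Let $L$ be the real span of the $E_\mu$. The kernel $K$ of ${\cal M}$ on Hermitian matrices is the orthogonal complement of $L$ in the trace inner product, so ${\cal E}$ has $d^2-\dim K$ linearly independent elements. Throughout,
\[
1\le r\le d-2,\qquad s=d-r\ge2 .
\]

\head{Definition 1:} A state is {\em identified} if no other positive semidefinite (PSD) matrix has the same image under ${\cal M}$. The POVM is {\em rank-$r$ strictly-complete} if the unidentified states of rank $r$, which form its {\em failure set}, have measure zero among the states of rank $r$. It is {\em minimal} if, in addition, $\dim L=r(2d-r)+1$, that is, $\dim K=s^2-1$.
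\medskip

These properties depend only on $K$. They are also preserved by a congruence $K\mapsto GKG^\dagger$ with $G$ invertible, because congruence preserves rank and positivity. We call two POVMs {\em equivalent} if their kernels are congruent. Physically, they then differ by an invertible filter and by a change of spanning set for $L$.

We regard a Hermitian matrix as a form, $X(u,v)=u^\dagger Xv$, so that a congruence is a change of basis. Its restriction to a subspace $U$ is $X|_U$, and $n_+(X)$ is its number of positive eigenvalues. A {\em null vector} of a space of forms is a nonzero vector annihilated by all of them.

Without a failure set, strict completeness is equivalent to a lower bound on the inertia of the kernel, namely $n_+(X)\ge r+1$ for all nonzero $X\in K$~\cite{Carmeli}. Minimal POVMs are instead described by an upper bound.

\head{Definition 2:} Let $K$ be a real space of Hermitian forms. An $s$-dimensional subspace $U$ is {\em regular} if restriction to $U$ maps $K$ isomorphically onto a hyperplane $\{X:\tr(HX)=0\}$ with $H$ positive definite. The space $K$ is {\em $s$-tight} if
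\begin{enumerate}
\item[(T1)] $n_+(X)\le s-1$ for every $X\in K$, and
\item[(T2)] some $s$-dimensional subspace is regular.
\end{enumerate}

\head{Proposition 1.} A rank-$r$ strictly-complete POVM has at least $r(2d-r)+1$ linearly independent elements. A POVM is minimal if and only if its kernel is $s$-tight. For an $s$-tight space, almost every $s$-dimensional subspace is regular.
\medskip

The proof is given in Appendix~\ref{app:tight}. Tightness does not refer to $d$, and it is unaffected by adding zero rows and columns. Any traceless space $K$ is the kernel of a POVM: if $I,B_1,\dots,B_{m-1}$ is a basis of $K^\perp$, take $E_j=(I+\epsilon B_j)/m$ for small $\epsilon>0$, together with $I-\sum_jE_j$. It therefore suffices to construct and classify tight spaces.

\section{Building minimal measurements}\label{sec:build}

\subsection{The complex type}

Let $\KC(s)$ be the space of traceless Hermitian $s\times s$ matrices. It is clearly $s$-tight. The POVM of Ref.~\cite{BDK} determines the trace and the first $r$ rows and columns of the density matrix, so its kernel is $0_r\oplus\KC(s)$.

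\subsection{The quaternionic type}

We begin with the smallest example. In dimension five, consider the ten real numbers contained in
\begin{equation}\label{five}
\rho_{00}+\rho_{11}+\rho_{22},\quad \rho_{33}+\rho_{44},\quad \rho_{03}+\rho_{41},\quad \rho_{13}-\rho_{40},\quad \rho_{23},\quad \rho_{42}.
\end{equation}
They do not determine any row of $\rho$. Nevertheless, they identify almost every pure state.

In general, let $s\geq4$ be even and write $\C^{s+1}=Y\oplus T$, with $Y=\C^{s-1}$ and $T=\C^2$. We view $Y$ inside $\C^s$ by appending a zero coordinate. Let $J_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and let $J=J_2\oplus\dots\oplus J_2$ act on $\C^s$. For a Hermitian matrix
\begin{equation}\label{block}
X=\begin{pmatrix}A&M\\M^\dagger&D\end{pmatrix},
\end{equation}
where $M$ has columns $m_1,m_2\in Y$, put $z(X)=m_1+J\bar m_2\in\C^s$. We define
\begin{equation}\label{KH}
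\KH(s)=\{X:\ \tr A=\tr D=0,\ z(X)=0\}.
\end{equation}
The real-linear map $z$ is onto $\C^s$, so $\dim\KH(s)=(s+1)^2-2s-2=s^2-1$. Equation~\eqref{five} is the case $s=4$.

For a vector $x=(y,t)$, the measured quantities are $|y|^2$, $|t|^2$ and
\begin{equation}\label{product}
z(x):=z(xx^\dagger)=\bar t_1y+t_2J\bar y,\qquad |z(x)|=|t|\,|y| .
\end{equation}
The norm identity holds because $y^\dagger J\bar y=0$. Equation~\eqref{product} is the product of a quaternion and a quaternionic vector. When $t\ne0$ and $y_{s-1}\ne0$, it is inverted by
\[
(\bar z_{s-1},-z_s)=\bar y_{s-1}\,(t_1,t_2),\qquad |t|^2y=t_1z-t_2J\bar z .
\]
The first equation and $|t|^2$ fix $t$ up to the global phase, and the second gives $y$.

\head{Proposition 2.} The space $\KH(s)$ is $s$-tight.

\pf For $x=(y,t)\neq0$, define $H_x\in\KH(s)^\perp$ by its value at $x'=(y',t')$,
\[
x'^\dagger H_xx'=|t|^2|y'|^2+|y|^2|t'|^2-2\,{\rm Re}\,z(x)^\dagger z(x').
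\]
By Eq.~\eqref{product} this is at least $(|t||y'|-|y||t'|)^2$, and it vanishes at $x'=x$. Thus $H_x$ is nonzero, PSD, and supported on $x^\perp$. No element of $\KH(s)$ can then be positive definite on $x^\perp$, which proves (T1).

For (T2), take $y=e_{s-1}$ and $t=e_1$. The form $H_x$ becomes $|y'|^2+|t'|^2-2\,{\rm Re}\,\bar t_1'y'_{s-1}$, which is positive definite on $x^\perp$. It remains to check that restriction to $x^\perp$ is injective. A form vanishing on $x^\perp$ is $X=xv^\dagger+vx^\dagger$ for some $v=(\eta,\tau)$, and
\[
z(X)=\bar\tau_1e_{s-1}+\eta-\tau_2e_s,\qquad \tr D=2\,{\rm Re}\,\tau_1 .
\]
If both vanish, then $v=\tau_1x$ with $\tau_1$ imaginary, and $X=0$. \done

To obtain a minimal POVM for rank $r$, we take the kernel $0_{r-1}\oplus\KH(s)$. This POVM probes $r-1$ rows and applies the quaternionic measurement to the remaining block. Our main result is that the list is now complete.

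\head{Theorem 1 (classification):} Let $1\le r\le d-2$ and $s=d-r$. A POVM on $\C^d$ is a minimal rank-$r$ strictly-complete POVM if and only if its kernel is congruent to
\begin{enumerate}
\item[(i)] $0_r\oplus\KC(s)$, or
\item[(ii)] $0_{r-1}\oplus\KH(s)$, with $s$ even and $s\ge4$.
\end{enumerate}
The two types are inequivalent.
\medskip

Sufficiency follows from Propositions 1 and 2. Neither $\KC(s)$ nor $\KH(s)$ has a null vector, since each contains all traceless forms on its diagonal blocks. The common null spaces in (i) and (ii) therefore have the different dimensions $r$ and $r-1$, which proves inequivalence. We turn to necessity.

\section{Classifying minimal measurements}\label{sec:class}

\subsection{Pure states}

\head{Proposition 3.} An $s$-tight space on $\C^{s+1}$ is congruent to $0_1\oplus\KC(s)$, or else $s$ is even, $s\geq4$, and it is congruent to $\KH(s)$.
\medskip

Let $K$ be such a space and $L=K^\perp$, so that $\dim L=2s+2$. The first step shows that the measurement sees the state space as a round ball, as full tomography does for a qubit.

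\head{Lemma 1:} After a congruence, $L$ has a basis $I,B_1,\dots,B_{2s+1}$ such that
\[
f(x)=(x^\dagger B_1x,\dots,x^\dagger B_{2s+1}x),\qquad |x|=1,
\]
maps $\CP^s$ onto the unit sphere $S^{2s}$. At least one point of the sphere has a single preimage.
\medskip

The proof is given in Appendix~\ref{app:sphere}. For $a\in S^{2s}$, put $G_a=I-\sum_ja_jB_j$. For unit $x$ we have $x^\dagger G_ax=1-a\cdot f(x)$. Hence $G_a\ge0$, and $f^{-1}(a)$ is the projectivization of $\ker G_a$. We call these kernels the {\em fibers}, and write $V_x$ for the fiber containing $x$. Distinct fibers intersect only in zero. Dimensions of fibers always mean vector-space dimensions. Define
\[
\Sigma=\{[x]\in\CP^s:\dim V_x\ge2\},\qquad \Gamma=f(\Sigma).
\]
The set $\Gamma$ is real algebraic, being given by the condition ${\rm Rank}\,G_a\le s-1$. Although $f$ is not holomorphic, $\Sigma$ turns out to be complex algebraic.

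\head{Lemma 2:} The set $\Sigma$ is a proper complex algebraic subset of $\CP^s$. Only finitely many fibers have dimension three or more.

\pf Let $N(x)=\{v:x^\dagger Bv=0\text{ for all }B\in L\}$. We claim that
\begin{equation}\label{N}
N(x)=V_x\cap x^\perp .
\end{equation}
Every $B\in L$ has constant expectation value on $V_x$, so it restricts to a scalar there. This gives $V_x\cap x^\perp\subseteq N(x)$. Conversely, let $x$ and $v\in N(x)$ be unit vectors. They are orthogonal because $I\in L$, and $f((x+v)/\sqrt2)=(f(x)+f(v))/2$. All three values of $f$ lie on the sphere, so $f(v)=f(x)$. This proves the claim.

By Eq.~\eqref{N}, $\dim V_x$ is determined by the rank of the matrix with columns $x,B_1x,\dots,B_{2s+1}x$. Thus $\Sigma$ is complex algebraic, and it is proper by Lemma 1. Likewise each set $\Sigma_p=\{[x]:\dim V_x=p\}$ is a locally closed complex algebraic set.

Let $p\ge3$, and let $x(\zeta)$ be a small holomorphic disc in $\Sigma_p$. The equations defining $N(x(\zeta))$ have constant rank and antiholomorphic coefficients. We may therefore choose two independent antiholomorphic sections $v_1(\zeta),v_2(\zeta)$ of $N(x(\zeta))$. By Eq.~\eqref{N}, the spaces $N(v_1)$ and $N(v_2)$ are distinct hyperplanes of $V_{x(\zeta)}$. They depend holomorphically on $\zeta$, and hence so does their sum $V_{x(\zeta)}$.

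Now choose two independent holomorphic sections of $V_{x(\zeta)}$. The same argument shows that $V_{x(\zeta)}$ depends antiholomorphically on $\zeta$. It is therefore constant. The smooth locus of each irreducible component of $\Sigma_p$ is connected and dense, so the component lies in one fiber. There are finitely many components. \done

Next we compare the topology of $\CP^s$ with that of the sphere. Besides the triangulability of compact semialgebraic pairs, we use two standard facts.
\begin{enumerate}
\item[(H1)] If $\Sigma\subset\CP^s$ is complex algebraic of dimension at most $k$, then $H_{2k}(\Sigma;\Z)$ is freely generated by its $k$-dimensional irreducible components. Each generator maps to its degree in $H_{2k}(\CP^s;\Z)=\Z$~\cite{Fulton}.
\item[(H2)] A nonempty compact real algebraic set $\Gamma$ of dimension $k$ has $H_k(\Gamma;\Z_2)\ne0$~\cite{BCR}.
\end{enumerate}

\head{Lemma 3:} There are fibers $Y$ and $T$ with $\C^{s+1}=Y\oplus T$, where either $\dim T=1$, or $\dim T=2$ and $s\ge3$.

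\pf The map $f$ is a continuous surjection of compact spaces, and it restricts to a bijection from $\CP^s\setminus\Sigma$ to $S^{2s}\setminus\Gamma$. It therefore induces isomorphisms $H_i(\CP^s,\Sigma)\cong H_i(S^{2s},\Gamma)$. The long exact sequences of the two pairs combine into the Mayer--Vietoris sequence
\[
H_{i+1}(S^{2s})\to H_i(\Sigma)\to H_i(\CP^s)\oplus H_i(\Gamma)\to H_i(S^{2s}).
\]
With any coefficients, we obtain
\begin{equation}\label{MV}
H_i(\Sigma)\cong H_i(\CP^s)\oplus H_i(\Gamma),\qquad 0<i<2s-1,
\end{equation}
where the first component is induced by inclusion.

The real dimension of $\Sigma$ is at most $2s-2$. Preimages of points of $\Gamma$ have real dimension at least two, so $\dim\Gamma\le2s-4$. Taking $i=2s-2$ shows that $H_{2s-2}(\Sigma;\Z)\to H_{2s-2}(\CP^s;\Z)$ is an isomorphism. By (H1), $\Sigma$ has exactly one hypersurface component, and that component is a hyperplane $P$.

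If $P$ is a fiber, take $Y=P$ and $T=V_x$ for any $x\notin P$. Then $\dim T=1$, and we are done.

Suppose that $P$ is not a fiber. Remove from $P$ the other components of $\Sigma$ and the finitely many fibers of dimension at least three. What remains is a dense open set $P^\circ$. For $x\in P^\circ$ the fiber $V_x$ has dimension two. Its projectivization is an irreducible subset of $\Sigma$ through $[x]$, so it lies in $P$. Since $P$ is not a fiber, this forces $s\ge3$. It also shows that $f(P^\circ)$, and hence $\Gamma$, has dimension $2s-4$.

By (H2) and Eq.~\eqref{MV}, the space $H_{2s-4}(\Sigma;\Z_2)$ has dimension at least two. The space $H_{2s-4}(P;\Z_2)$ has dimension one, so $H_{2s-4}(\Sigma,P;\Z_2)\ne0$. Consequently $\Sigma$ has an irreducible component $\Sigma'\ne P$ of complex dimension at least $s-2$.

Let $[x]\in\Sigma\setminus P$. Since $\dim V_x\ge2$, the fiber $V_x$ contains a point $u$ of $P$. Approach $u$ by points of $P^\circ$. A subsequence of their fibers converges to a two-dimensional subspace of $P$ that contains $u$ and on which $f$ is constant. The fiber $V_x$ contains this subspace as well as $x$, so $\dim V_x\ge3$.

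By Lemma 2 and irreducibility, $\Sigma'$ therefore lies in a single fiber $Y$. Its dimension is at least $s-1$. It is exactly $s-1$, because $Y\not\subseteq P$ and $\Sigma$ contains no other hyperplane. Any fiber $T=V_u$ with $u\in P^\circ$ is distinct from $Y$, and so complements it. \done

\noindent{\em Proof of Proposition 3.} Let $Y=\ker G_a$ and $T=\ker G_{a'}$ be as in Lemma 3. Equip $L$ with the Lorentzian form
\[
q\Big(c_0I+\sum_jc_jB_j\Big)=c_0^2-|c|^2,
\]
and write $q(\cdot,\cdot)$ for its polarization. For unit $x$ and $B\in L$,
\begin{equation}\label{dual}
x^\dagger Bx=q(G_{f(x)},B),\qquad q(G_{f(x)})=0 .
\end{equation}
The matrices $G_a$ and $G_{a'}$ are isotropic for $q$, and $q(G_a,G_{a'})=1-a\cdot a'>0$. Their $q$-orthogonal complement $L_0$ is therefore negative definite, of dimension $2s$. By Eq.~\eqref{dual}, every form in $L_0$ vanishes on $Y$ and on $T$.

Choose bases of $Y$ and $T$ in which $G_a$ and $G_{a'}$ are the forms $|t|^2$ and $|y|^2$, where $x=(y,t)$. Expanding $q(G_{f(x)})=0$ in the decomposition $L={\rm span}(G_a,G_{a'})\oplus L_0$ gives
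\[
\sum_{j=1}^{2s}(x^\dagger C_jx)^2=|y|^2|t|^2
\]
for a suitably scaled orthogonal basis $C_j$ of $L_0$.

Write $X$ in blocks as in Eq.~\eqref{block}. Each $\tr(C_jX)$ depends only on $M$. Hence $Q(M)=\sum_j\tr(C_jX)^2$ is a nonnegative real quadratic form of rank $2s$, and
\begin{equation}\label{KQ}
K=\{X:\tr A=\tr D=0,\ Q(M)=0\},\qquad Q(yt^\dagger)=|y|^2|t|^2 .
\end{equation}
If $\dim T=1$, then $Q$ is definite and $K=\KC(s)\oplus0$.

Let $\dim T=2$, and put $k=\dim Y=s-1\ge2$. Decompose $Q=h+{\rm Re}\,\beta$, with $h$ Hermitian and $\beta$ complex quadratic. Multiplying $yt^\dagger$ by phases shows that $h(M)=\tr M^\dagger M$ and $\beta(M)=0$ on all matrices of rank one. A Hermitian form is determined by its values on product vectors, so $h(M)=\tr M^\dagger M$ for all $M$. Since $\beta$ vanishes on the matrices with columns $(y,0)$, $(0,y)$ and $(y,y)$, we have $\beta=2m_1^{\rm T}\Omega m_2$ with $\Omega$ skew-symmetric. Therefore
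\[
Q(M)=|\bar m_1+\Omega m_2|^2+|m_2|^2-|\Omega m_2|^2 .
\]
A unitary change of basis of $Y$ brings $\Omega$ to a direct sum of blocks $\sigma_iJ_2$, with $\sigma_i>0$, and a zero block~\cite{Youla}. Nonnegativity of $Q$ gives $\sigma_i\le1$. If $\nu$ blocks have $\sigma_i=1$, the null space of $Q$ has real dimension $4\nu$. This dimension also equals $4k-2s=2(k-1)$, so $k=2\nu+1$.

Thus $s$ is even, $s\ge4$, and $\Omega=J_2\oplus\dots\oplus J_2\oplus0_1$. The equation $Q(M)=0$ now says that $m_1+\Omega\bar m_2=0$ and that the last coordinate of $m_2$ vanishes. This is the equation $z(X)=0$, and so $K=\KH(s)$. \done

\subsection{Higher rank}

To pass to higher rank, we show that enlarging the Hilbert space can only add zero rows and columns. For the quaternionic type this rests on the following lemma, proved in Appendix~\ref{app:extend}.

\head{Lemma 4:} Let $K$ be an $s$-tight space on $\C^{s+1}\oplus\C x$ whose restriction to $\C^{s+1}$ is $\KH(s)$. Then $K$ has a null vector.
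\medskip

\noindent{\em Proof of Theorem 1.} Let $K$ be $s$-tight on $\C^d$, and fix a regular subspace $U$. The restriction of $K$ to any subspace containing $U$ is injective and again $s$-tight. In particular, Proposition 3 applies to each $U+\C x$ with $x\notin U$.

If all these restrictions are of complex type, put $U_1=U$. Otherwise let $U_1$ be one such subspace on which the restriction is quaternionic. In either case $K|_{U_1}$ has no null vector, while $K|_{U_1+\C x}$ has one for every $x\notin U_1$. In the second case this is Lemma 4.

Let $N=\{v:X(v,U_1)=0\text{ for all }X\in K\}$. The preceding statements give $\C^d=N\oplus U_1$. For nonzero $v\in N$, a null vector of $K|_{U_1+\C v}$ lies in $N\cap(U_1+\C v)=\C v$. Hence $X(v,v)=0$ for all $X\in K$. By polarization every $X$ vanishes on $N$, so $K=0\oplus K|_{U_1}$. In a suitable basis the second summand is $\KC(s)$ or $\KH(s)$. \done

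\section{Consequences of the classification}\label{sec:cons}

Theorem 1 lets us establish a property of all minimal POVMs by checking two examples.

\head{Corollary 1 (ranks):} Every minimal POVM has an element of rank at least $s$ if it is of complex type, and at least $s-1\ge3$ if it is of quaternionic type. In particular, its elements cannot all have rank one.

\pf In the normal forms, every matrix in $L$ has a scalar diagonal block of size $s$ or $s-1$, respectively. The elements sum to a positive definite matrix, so this scalar is nonzero for one of them. \done

For $d\ge3$, neither Finkelstein's POVM~\cite{Finkelstein} nor any other POVM with $2d$ rank-one elements is therefore rank-1 strictly-complete.

The second consequence concerns noise. At a state with support $W$, the tangent directions to the rank-$r$ states are the traceless $X$ with $X|_{W^\perp}=0$. The worst-case amplification of small errors is
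\[
\kappa(W)=\sup\{\|X\|/\|{\cal M}[X]\|:\ X\ne0,\ \tr X=0,\ X|_{W^\perp}=0\}.
\]

\head{Corollary 2 (failure set):} For every minimal POVM there is an $s$-dimensional subspace $P$ such that no rank-$r$ state whose support meets $P$ nontrivially is identified. The average of $\kappa(W)^2$ over Haar-random supports is infinite.

\pf We find $P$ such that every nonzero $w\in P$ has an independent partner $v$ with
\begin{equation}\label{pair}
vv^\dagger-ww^\dagger\in K,\qquad wv^\dagger+vw^\dagger\in K .
\end{equation}
This property is preserved by congruence, so we may use the normal forms. For the complex type, let $P$ be the space on which $\KC(s)$ acts, and take $v\in P$ orthogonal to $w$ and of the same norm.

For the quaternionic type, let $P=\{(y,t):y_{s-1}=0\}$. The antiunitary map $\theta(y,t)=(J\bar y,J_2\bar t)$ of $P$ satisfies $\theta^2=-1$ and preserves $|y|$, $|t|$ and $z$. Put $v=\theta w$. As $u$ ranges over ${\rm span}(w,v)$, the matrices $uu^\dagger-(\theta u)(\theta u)^\dagger$ lie in $K$ and span the traceless Hermitian matrices on that plane. This gives Eq.~\eqref{pair}.

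If the support $W$ of $\rho$ contains $w$, then $\rho+\epsilon(vv^\dagger-ww^\dagger)$ is another state with the same data, for small $\epsilon>0$. The second matrix in Eq.~\eqref{pair} shows that $1/\kappa(W)=0$. The supports that meet $P$ form a complex hypersurface of the Grassmannian. The function $1/\kappa$ is Lipschitz, since the tangent spaces at nearby supports are conjugate by unitaries close to $I$. Hence $\kappa\ge c/\delta$ on the $\delta$-neighborhood of the hypersurface, whose measure is at least $c'\delta^2$. The integral of $\kappa^2$ diverges. \done

The last consequence concerns the ball. If $\{a\in\R^{2s+1}:I-\sum_ja_jB_j\ge0\}$ is the unit ball, then the Hermitian matrices $B_j$ have size at least $s+1$. This follows from the dimension count of Ref.~\cite{LiShu}, because the pure states must cover $S^{2s}$. We can now describe the case of equality.

\head{Corollary 3 (the ball):} Let $s\ge2$. Up to congruence and automorphisms of the Lorentz cone, the unit ball of $\R^{2s+1}$ has exactly two such descriptions of size $s+1$ if $s$ is even and at least four. Otherwise it has exactly one.

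\pf By Lemma 1, each tight space on $\C^{s+1}$ gives a description. Conversely, take a description, and define $f$ and $G_a$ as before. Since the ball is bounded, $I$ and the $B_j$ are independent. For every unit $a$, the matrix $G_a$ is PSD and singular. Thus $|f|\le1$, and $f$ takes every value in $S^{2s}$. The real algebraic set $\{|f|=1\}$ then has full dimension, so it is all of $\CP^s$.

Let $K={\rm span}(I,B_j)^\perp$. Every $x$ is annihilated by the nonzero PSD matrix $G_{f(x)}$, which gives (T1). By Sard's theorem, the differential of $f$ is injective at some $x$. Then $K$ restricts injectively to $x^\perp$. Moreover the fiber through $x$ is $\C x$, so $G_{f(x)}$ is definite on $x^\perp$. This gives (T2), and Proposition 3 applies.

Finally, two descriptions with the same span are two systems of coordinates that identify its PSD cone with the Lorentz cone. They differ by an automorphism of that cone. \done

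\section{Summary and Conclusions}\label{sec:sum}

We have determined all rank-$r$ strictly-complete POVMs with the least possible number of elements. While minimal rank-1 complete POVMs are plentiful, strict completeness leaves only one or two equivalence classes, according to the value of $d-r$. The row-probing measurement of Refs.~\cite{Flammia,BDK} is always one of them. The other comes from the quaternions.

The drawbacks of row probing therefore cannot be removed by a better design with the same number of outcomes. Elements of high rank, a hypersurface of failures and divergent mean-square amplification of noise are shared by all minimal measurements. We do not know how many additional outcomes are needed to make the mean-square amplification finite. The real analogue of Theorem 1 also requires other methods, since Lemma 2 depends on the complex structure.

\appendix

\section{Proof of Proposition 1}\label{app:tight}

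Let $\rho$ be a PSD matrix of rank $r$, with support $W$ and kernel $U$. Whether $\rho$ is identified does not depend on its normalization.

{\em The lower bound.} If $X\in K$ is positive definite on $U$, then $\rho+\epsilon X>0$ for small $\epsilon>0$, so $\rho$ is not identified. This is an open condition on $U$. Strict completeness therefore implies (T1).

The tangent space at $\rho$ to the PSD matrices of rank $r$ is $\{X:X|_U=0\}$. Suppose that the restriction of $K$ to $U$ is injective for no $U$. Then the differential of ${\cal M}$ on this manifold is nowhere injective. On the open set where its rank is maximal, the constant-rank theorem gives level sets of positive dimension, contradicting strict completeness. Hence $K$ restricts injectively to some $U$. By (T1) the image is a proper subspace, so $\dim K\le s^2-1$.

{\em Regular subspaces.} Suppose now that $K$ satisfies (T1) and has a basis $X_1,\dots,X_{s^2-1}$. For a $d\times s$ matrix $R$, define a Hermitian $s\times s$ matrix $H(R)$ by
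\begin{equation}\label{HR}
\tr\big(H(R)S\big)=\det\big(R^\dagger X_1R,\dots,R^\dagger X_{s^2-1}R,\,S\big)
\end{equation}
for all Hermitian $S$. The determinant is taken in a fixed real basis of the Hermitian matrices.

We have $H(R)\ne0$ exactly when $R$ has rank $s$ and $K$ restricts injectively to its range. The image of $K$ is then $H(R)^\perp$. An indefinite matrix is orthogonal to some positive definite one, so (T1) makes $H(R)$ semidefinite. Thus the range of $R$ is regular exactly when $\det H(R)\ne0$. This determinant is a real polynomial in $R$. Either almost every subspace is regular, or none is.

If $U$ is regular and $\sigma\ge0$ has the same data as $\rho$, then $\sigma-\rho\in K$ and $(\sigma-\rho)|_U\ge0$. Regularity gives $\sigma=\rho$. A POVM with a tight kernel is therefore minimal.

{\em The converse.} Let the POVM be minimal, and suppose that no subspace is regular. Then $H(R)$ is nonzero and singular for almost every $R$. We show that the corresponding states are not identified. This step is an analogue of the theorem of Gortler and Thurston on stresses of maximal rank~\cite{Gortler}.

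In the decomposition $W\oplus U$, take $R=\left(\begin{smallmatrix}0\\I\end{smallmatrix}\right)$, and choose the overall sign in Eq.~\eqref{HR} so that $H=H(R)\ge0$. Let $\Pi\ne0$ be the projector onto $\ker H$. Since $\tr(H\Pi)=0$, there is an element
\[
X=\begin{pmatrix}*&C^\dagger\\C&\Pi\end{pmatrix}\in K .
\]
For an $r\times s$ matrix $\xi$ and small real $\tau$, put $R_\tau=\left(\begin{smallmatrix}\tau\xi\\I\end{smallmatrix}\right)$. The matrix $H(R_\tau)$ is semidefinite with positive trace, hence PSD. The function $\tr(H(R_\tau)\Pi)$ thus has a minimum at $\tau=0$, and its derivative there vanishes. Differentiating the identity $\tr(H(R_\tau)R_\tau^\dagger XR_\tau)=0$ now gives ${\rm Re}\,\tr(HC\xi)=0$.

As $\xi$ is arbitrary, $HC=0$. So $X$ is supported on $W\oplus\ker H$ and is positive definite on the second summand. It follows that $\rho+\epsilon X\ge0$ for small $\epsilon>0$, and $\rho$ is not identified. This contradicts strict completeness. \done

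\section{Proof of Lemma 1}\label{app:sphere}

Restriction to a regular subspace shows that $K$ contains no nonzero PSD matrix. By separation, $L$ contains a positive definite matrix, and after a congruence $I\in L$.

For $x=(x_0,\dots,x_s)$, let $R(x)$ have the columns $\bar x_0e_j-\bar x_je_0$, $j=1,\dots,s$. They span $x^\perp$ when $x_0\ne0$. The entries of $R(x)^\dagger X_iR(x)$ are linear in $xx^\dagger$. Hence $\det H(R(x))=p(xx^\dagger)$, where $p$ is a real homogeneous polynomial of positive degree on Hermitian matrices.

Call $x$ {\em generic} if $p(xx^\dagger)\ne0$. Generic vectors are dense, and for each of them $x^\perp$ is regular. The matrices of $L$ that annihilate a generic $x$ are therefore the multiples of a single matrix $H_x\ge0$, whose kernel is $\C x$.

Define a polynomial on $L$ by $\Delta(B)=p({\rm adj}\,B)$, where ${\rm adj}$ is the adjugate. If $B$ has kernel $\C x$, then ${\rm adj}\,B$ is a nonzero real multiple of $xx^\dagger$. If its kernel is larger, then ${\rm adj}\,B=0$. Consequently $\Delta(H_x)\ne0$ for generic $x$, and
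\begin{equation}\label{semidef}
\det B=0,\ \ \Delta(B)\ne0\quad\Longrightarrow\quad B\text{ is semidefinite}.
\end{equation}

Let $q$ be the product of the distinct irreducible real factors of $\det|_L$ that do not divide $\Delta$. It is homogeneous, and we normalize it by $q(I)=1$. For generic $x$, some factor of the determinant vanishes at $H_x$, and that factor cannot divide $\Delta$. Thus $q(H_x)=0$.

For every $B\in L$, the roots of $\tau\mapsto q(B-\tau I)$ are eigenvalues of $B$, so they are real. The polynomial $q$ is squarefree and coprime to $\Delta$. For $B$ outside a proper algebraic subset, there are therefore $\deg q$ distinct roots, none of which is a root of $\Delta(B-\tau I)$. By Eq.~\eqref{semidef}, each root is the smallest or the largest eigenvalue of $B$. We conclude that $\deg q\le2$.

The differential of the determinant at $H_x$ is a nonzero multiple of the functional $\varphi_x(B)=x^\dagger Bx$. Since $q$ divides the determinant and vanishes at $H_x$, the same is true of the differential of $q$. The functionals $\varphi_x$ with $x$ generic span the dual of $L$. Hence $q$ is a nondegenerate quadratic form. Reality of the roots makes it negative definite on the $q$-orthogonal complement of $I$. We choose a basis $B_j$ of that complement such that $q(c_0I+\sum_jc_jB_j)=c_0^2-|c|^2$.

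For generic $x$, the functional $\varphi_x$ is proportional to $q(H_x,\cdot)$, and $q(H_x)=0$. This means that
\[
\sum_j(x^\dagger B_jx)^2=|x|^4 .
\]
By continuity the identity holds for all $x$, so $f$ takes values in $S^{2s}$. For a unit vector $a$ we have $q(G_a)=0$, so $G_a$ is singular. A unit vector $x$ in its kernel satisfies $a\cdot f(x)=1$, and hence $f(x)=a$. Thus $f$ is onto. Finally, for generic $x$ the nonzero PSD matrix $G_{f(x)}$ annihilates $x$, so it is a multiple of $H_x$. The point $f(x)$ then has a single preimage. \done

\section{Proof of Lemma 4}\label{app:extend}

Restriction to $\C^{s+1}=Y\oplus T$ is an isomorphism from $K$ onto $\KH(s)$, as both spaces have dimension $s^2-1$. The elements of $K$ therefore have the form
\[
\begin{pmatrix}X&c(X)\\c(X)^\dagger&\gamma(X)\end{pmatrix},\qquad X\in\KH(s),
\]
where $c=(c_Y,c_T)$ and $\gamma$ are real-linear. We use the Haynsworth inertia formula~\cite{Haynsworth}, which was also the main tool of Ref.~\cite{BDK}. It states that the inertia of a block matrix is the sum of the inertias of an invertible diagonal block and of its Schur complement. Together with (T1), it gives
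\begin{equation}\label{schur}
\gamma(X)-c(X)^\dagger X^{-1}c(X)\le0
\end{equation}
whenever $X$ is invertible and $n_+(X)=s-1$.

Call a Hermitian matrix {\em admissible} if it is traceless, invertible, and has exactly one negative eigenvalue. The admissible matrices form a nonempty open cone in the traceless ones. For any unit vector $u\in\C^k$ with $k\ge2$, the matrix $A=I-kuu^\dagger$ is admissible and satisfies $u^\dagger A^{-1}u<0$. If $A$ on $Y$ and $D$ on $T$ are admissible, then $A\oplus D\in\KH(s)$ has $s-1$ positive eigenvalues, so Eq.~\eqref{schur} applies. We abbreviate $c(A\oplus0)$ by $c(A)$, and similarly for $D$ and for $\gamma$.

{\em Decoupling the diagonal blocks.} For $X=A\oplus\epsilon D$ and $\epsilon\to0^+$, the left side of Eq.~\eqref{schur} is
\[
-\epsilon^{-1}c_T(A)^\dagger D^{-1}c_T(A)+O(1).
\]
If $c_T(A)\ne0$, a suitable $D$ makes this positive. Hence $c_T(A)=0$ for admissible $A$, and by linearity for all traceless $A$. Exchanging the two blocks gives $c_Y(D)=0$.

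For $X=A\oplus D$, Eq.~\eqref{schur} now reads
\[
\big[\gamma(A)-c_Y(A)^\dagger A^{-1}c_Y(A)\big]+\big[\gamma(D)-c_T(D)^\dagger D^{-1}c_T(D)\big]\le0 .
\]
Scaling $A$ and $D$ independently shows that each bracket is nonpositive.

{\em Removing the diagonal blocks.} Consider the forms in $K$ with $X=A\oplus0$, restricted to $Y\oplus\C x$. We claim that they form an $(s-1)$-tight space. The subspace $Y$ is regular. If one of these forms had $n_+\ge s-1$, we could perturb it within the space to make $A$ invertible. Then $n_+(A)\ge s-2$, so $A$ would be admissible. The sign of the first bracket would give $n_+=s-2$ for the whole form, a contradiction. This proves the claim.

Since $s-1$ is odd, Proposition 3 shows that this space is of complex type. It has a null vector, which cannot lie in $Y$, and which we may therefore write as $x-v_Y$ with $v_Y\in Y$. In the same way, the forms with $X=0\oplus D$ give a $2$-tight space on $T\oplus\C x$, with a null vector $x-v_T$.

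Replace $x$ by $x-v_Y-v_T$. Because $c_T(A)=c_Y(D)=0$, the new functions $c$ and $\gamma$ vanish on all block-diagonal $X$.

{\em Removing the off-diagonal block.} Let $O\in\KH(s)$ be off-diagonal, and apply Eq.~\eqref{schur} to $X=(A\oplus D)+\epsilon O$. For all small $\epsilon$ of either sign,
\[
\epsilon\gamma(O)-\epsilon^2c(O)^\dagger X^{-1}c(O)\le0 .
\]
It follows that $\gamma(O)=0$ and that
\[
c_Y(O)^\dagger A^{-1}c_Y(O)+c_T(O)^\dagger D^{-1}c_T(O)\ge0
\]
for all admissible $A$ and $D$. Each term can be made negative unless its vector is zero, so $c(O)=0$. Thus $c$ and $\gamma$ vanish identically, and $x$ is a null vector of $K$. \done

\begin{thebibliography}{99}
\bibitem{Heinosaari} T. Heinosaari, L. Mazzarella, and M. M. Wolf, Commun. Math. Phys. {\bf 318}, 355 (2013).
\bibitem{Chen} J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, and B. Zeng, Phys. Rev. A {\bf 88}, 012109 (2013).
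\bibitem{Carmeli} C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo, J. Phys. A {\bf 47}, 075302 (2014).
\bibitem{BDK} C. H. Baldwin, I. H. Deutsch, and A. Kalev, Strictly-complete measurements for bounded-rank quantum-state tomography, arXiv:1605.02109 (2016).
\bibitem{Flammia} S. T. Flammia, A. Silberfarb, and C. M. Caves, Found. Phys. {\bf 35}, 1985 (2005).
\bibitem{Finkelstein} J. Finkelstein, Phys. Rev. A {\bf 70}, 052107 (2004).
\bibitem{Huang} M. Huang, Y. Rong, Y. Wang, and Z. Xu, Appl. Comput. Harmon. Anal. {\bf 50}, 16 (2021).
\bibitem{Xu} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003 (2026).
\bibitem{Wood} R. Wood, Invent. Math. {\bf 5}, 163 (1968).
\bibitem{Yiu} P. Y. H. Yiu, Math. Proc. Cambridge Philos. Soc. {\bf 100}, 493 (1986).
\bibitem{Timorin} V. Timorin, Circles and quadratic maps between spheres, arXiv:math/0212098 (2002).
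\bibitem{Kummer} M. Kummer, SIAM J. Optim. {\bf 26}, 589 (2016).
\bibitem{LiShu} G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089 (2026).
\bibitem{Fulton} W. Fulton, {\em Intersection Theory}, 2nd ed. (Springer, 1998), Sec.~19.1.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, {\em Real Algebraic Geometry} (Springer, 1998), Secs.~9.2 and 11.3.
\bibitem{Youla} D. C. Youla, Canad. J. Math. {\bf 13}, 694 (1961).
\bibitem{Gortler} S. J. Gortler and D. P. Thurston, Discrete Comput. Geom. {\bf 51}, 1017 (2014).
\bibitem{Haynsworth} E. V. Haynsworth, Linear Algebra Appl. {\bf 1}, 73 (1968).
\end{thebibliography}

\end{document}
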